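# Edge balancing: polynomial-time convergence of asynchronous bargaining on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who bargain on a network are expected to reach a balanced outcome, in which partners split their surplus equally. Edge balancing is a simple model of how they get there: one pair of partners at a time renegotiates, given its current outside options. Azar, Birnbaum, Celis, Devanur and Peres proved in 2009 that this process converges, but their time bound is exponential in the size of the network. We prove a polynomial bound for every weighted network and every starting allocation. With $n$ pairs, the payoffs are within $\varepsilon$ of their limit after $O(n^2\log(W/\varepsilon)+n^3\log n)$ epochs. Here $W$ is the largest weight, and an epoch is any period in which every pair renegotiates. The first term is optimal, and no damping, uniqueness or gap assumption is needed. The proof applies a maximum-error argument, similar to that of the DJAM algorithm, to variables attached to paths. It also gives a polynomial bound for the unmodified Osborne iteration, which balances a matrix in the maximum norm, on every irreducible input.

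## I. Bargaining on a network

Take a set of agents placed at the vertices of a finite simple undirected graph. An edge $uv$ is a possible partnership, jointly worth $w_{uv}\in(0,W]$. No agent can have two partners, so the partnerships in force form a matching $M$, with $n\ge1$ edges. We write $\bar u$ for the partner of a matched agent $u$, and $w_u:=w_{u\bar u}$.

An *allocation* is a vector of payoffs $x\ge0$ with $x_u+x_{\bar u}=w_u$ for matched agents and $x_u=0$ for the others. The *outside option* of a matched agent is the most it could obtain by leaving its partner:

$$
\alpha_u(x):=\max\Big\{0,\ \max_{v\in\mathcal N_u\setminus\{\bar u\}}(w_{uv}-x_v)\Big\},\tag{1}
$$

where $\mathcal N_u$ is the set of its neighbors. An allocation is *stable* if $x_u+x_v\ge w_{uv}$ on every edge. It is *balanced* if it is stable and every pair satisfies Nash's bargaining condition

$$
x_u-\alpha_u(x)=x_{\bar u}-\alpha_{\bar u}(x).\tag{2}
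$$

Balanced allocations arose in the study of assignment markets [1] and of social exchange [2]. Kleinberg and Tardos [3] showed that a central planner can compute one in polynomial time whenever one exists. As a prediction of behavior, however, the concept requires that the agents reach it by themselves. In *edge balancing*, one pair at a time changes its split to satisfy (2). The question is whether this takes polynomial time.

**Closest related works.** Azar et al. [4] proved that edge balancing converges, and that its limit is balanced whenever $M$ supports a balanced allocation. Their argument gives an exponential time bound and leaves polynomial convergence open. Celis, Devanur and Peres [5] obtained polynomial bounds for restricted classes of graphs by way of random-turn games. Draief and Vojnović [6] treated paths, cycles, blossoms and bicycles.

For general networks, polynomial bounds are known for other processes, which are synchronous and damped [7], [8]. The process in [7] also finds the matching. These bounds grow as $\varepsilon^{-2}$, and they control the violation of the fixed-point equations rather than the distance to a solution. The bound in [9] is logarithmic in $1/\varepsilon$, but it assumes a unique solution and depends on the inverse of a gap parameter of the instance.

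Two works on related iterations are technically close to ours. Schulman and Sinclair [10] analyze matrix balancing in the maximum norm, either when the solution is unique or after splitting the iteration into two monotone phases. Section IV compares their bounds with ours. Amir, Nazarov and Peres [11] prove polynomial bounds for asynchronous midrange updates on unweighted undirected graphs.

**Contributions.** We show that edge balancing converges in polynomial time on every network. If the pairs take turns in a cyclic order, the payoffs are within $\varepsilon$ of their limit after

$$
O\big(n^3\log(W/\varepsilon)+n^4\log n\big)
$$

renegotiations. A uniformly random order costs at most a further factor $O(\log n)$ in expectation. To our knowledge, no polynomial bound was known for general networks, even for fixed $\varepsilon/W$. The first term cannot be improved. We do not know whether the second is necessary. We also analyze agents who rely on outdated copies of their neighbors' payoffs.

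The proof shares its use of epochs and of a maximum error with DJAM, an algorithm of Almeida and Xavier for learning personal models [12]. Its analysis sets the agents' own models aside and follows redundant variables attached to pairs of agents. Each interaction overwrites some of these variables with a contraction of the others. The largest error therefore never grows, and it falls by a fixed factor each time all edges have been used.

In [12], the contraction comes from strong convexity. Edge balancing cannot contract the payoffs, since it may have a continuum of fixed points. We show that a similar argument applies nonetheless to variables attached to *paths*. The resulting contraction forces one payoff to settle. We then pin that payoff and repeat.

**Other related work.** Comparing the values at two nodes through a concave function of their distance is a familiar device for tug-of-war games and their equations; see [13] for these games and [11] for its use in an asynchronous process. Removing critical paths and cycles one at a time is the basis of the centralized algorithms in [3], [14]. For outdated copies we use the nested-box principle of [15]. Voráček and Werner [16] prove convergence for a wider class of midpoint updates, with an $O(1/\varepsilon)$ bound whose constant depends on the instance.

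## II. Edge balancing

At each round $t=1,2,\ldots$, one matched pair $\{u,\bar u\}$ is chosen. As in [4], it resets its payoffs to

$$
x_u\leftarrow\Pi_{[0,w_u]}\Big(\frac{w_u+\alpha_u(x)-\alpha_{\bar u}(x)}2\Big),\qquad x_{\bar u}\leftarrow w_u-x_u,\tag{3}
$$

where $\Pi_I$ is the projection onto the interval $I$. The other payoffs do not change. We write $x(t)$ for the allocation after round $t$.

Rule (3) requires the pair to consult all its neighbors. A lighter version, modeled on [12], uses *stored copies*. Each agent keeps a copy of each neighbor's payoff, initially any feasible value of that payoff. At each round one edge of the network is chosen. If it is not in $M$, its two ends refresh their copies of each other. If it is in $M$, its ends apply (3), with (1) evaluated on their copies. We return to this version in Theorem 3.

For the analysis, we rewrite (3) in a more general form. A *balancing system* is a directed graph on $N\ge2$ nodes, without loops but possibly with parallel arcs. Each arc $e$ has a real weight $a_e$. Each node $i$ has a nonempty closed interval $I_i\subseteq\mathbf R$, with ends $l_i\le h_i$ that may be infinite. A node is *pinned* if $l_i=h_i$, and *free* otherwise. Every free node must have an incoming arc and an outgoing arc.

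A *state* is a vector $x\in\prod_i I_i$. The *tension* of an arc $e=(i,j)$ is

$$
c_e(x):=a_e+x_i-x_j .
$$

Let $\mathrm{in}_i(x)$ and $\mathrm{out}_i(x)$ be the largest tensions entering and leaving a free node $i$. The *imbalance* of a state is

$$
\rho(x):=\max_{i\text{ free}}|\mathrm{in}_i(x)-\mathrm{out}_i(x)|.
$$

Updating a free node $i$ replaces $x_i$ with

$$
\begin{aligned}
G_i(x)&:=\Pi_{I_i}\Big(x_i+\frac{\mathrm{in}_i(x)-\mathrm{out}_i(x)}2\Big)\\
&=\Pi_{I_i}\Big(\frac12\max_{e=(j,i)}(x_j+a_e)+\frac12\min_{e=(i,j)}(x_j-a_e)\Big).
\end{aligned}\tag{4}
$$

For a pinned node we set $G_i(x):=l_i$. Each $G_i$ is nondecreasing and is $1$-Lipschitz in the maximum norm, which we denote by $\|\cdot\|$.

To put (3) in this form, take one node for each matched agent $u$, with interval $[0,w_u]$. Add one node $o$, pinned at $0$, so that $N=2n+1$. Let $b_u$ be the largest weight of an edge from $u$ to an unmatched agent, or $0$ if there is none. For every matched agent $u$, introduce:

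- an arc $(\bar v,u)$ of weight $w_{uv}-w_v$, for each matched neighbor $v\ne\bar u$;
- an arc $(o,u)$ of weight $b_u$, and an arc $(\bar u,o)$ of weight $b_u-w_u$.

At an allocation, the arcs $(\bar v,u)$ and $(\bar u,v)$ both have tension $w_{uv}-x_u-x_v$. The arcs $(o,u)$ and $(\bar u,o)$ both have tension $b_u-x_u$. Hence

$$
\mathrm{in}_u=\alpha_u-x_u,\qquad \mathrm{out}_u=\alpha_{\bar u}-x_{\bar u},
$$

and $G_u$ and $G_{\bar u}$ are the new payoffs in (3). No arc joins $u$ and $\bar u$. A round of edge balancing is therefore an update of node $u$ followed by an update of node $\bar u$.

At every state of this system, whether or not it is an allocation, all tensions lie in $[-2W,W]$. In particular, $\rho\le3W$.

## III. Proof of convergence for edge balancing

We first work with an arbitrary balancing system, in which nodes are updated one at a time. The only assumption on the order is that every free node is updated infinitely often. Fix times $0=T_0<T_1<\cdots$ such that every free node is updated in each interval $(T_m,T_{m+1}]$, and call these intervals *epochs*. The argument is deterministic, so it applies to each realization of a random order.

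In the next three lemmas, the system has at least one free node. We discard the arcs whose two ends are pinned, which does not affect (4). The first lemma supplies a reference state.

**Lemma 1.** *The minimum $\lambda:=\min_x\max_e c_e(x)$ over all states exists. Moreover:*

*(a) Every state satisfies $\mu(x):=\max_e c_e(x)-\lambda\le N\rho(x)$.*

*(b) At some minimizer $x^*$, the arcs of tension $\lambda$ contain either a directed cycle, or a directed path with at least one arc that leads from a node $u$ with $x^*_u=l_u$ to a node $v$ with $x_v^*=h_v$.*

*Proof.* Fix a state $x$ and an arc of largest tension $c$. Extend this arc forward, leaving each free node by an outgoing arc of largest tension, until a node repeats or a pinned node is reached. There are at most $N$ steps, and each lowers the tension by at most $\rho(x)$. Extend the arc backward in the same way.

We obtain a cycle, or a walk between pinned nodes, on which all tensions are at least $c-N\rho(x)$. The sum of the tensions along it telescopes, so it is the same at every state. Thus every state has an arc of tension at least $c-N\rho(x)$. The problem defining $\lambda$ is then a feasible linear program that is bounded below. It has a minimizer, and (a) holds.

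For (b), call an arc *tight* if its tension is $\lambda$, and choose a minimizer $x^*$ with the fewest tight arcs. Suppose that node $i$ has a tight outgoing arc and $x_i^*>l_i$. Then $i$ also has a tight incoming arc, since otherwise a small decrease of $x_i^*$ would give a minimizer with fewer tight arcs. Likewise, a node with a tight incoming arc and $x_i^*<h_i$ has a tight outgoing arc. If there is no tight cycle, a longest tight path therefore has the required ends. ∎

Until the end of Lemma 3, translate the coordinates so that $x^*=0$. Then $l_i\le0\le h_i$, and pinned nodes have value $0$. Define the *slack* of an arc by $\sigma_e:=\lambda-c_e(x^*)\ge0$. For $e=(i,j)$ we have $c_e(x)-\lambda=x_i-x_j-\sigma_e$. The update is $G_i=\Pi_{I_i}\circ g_i$, where

$$
g_i(x)=\frac12\max_{e=(j,i)}(x_j-\sigma_e)+\frac12\min_{e=(i,j)}(x_j+\sigma_e).\tag{5}
$$

We now introduce the variables that contract. Let $P$ be a directed walk from $u$ to $v$, with $|P|$ arcs and total slack $\sigma(P)$. Set

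$$
\begin{aligned}
A_P&:=x_u-x_v-\sigma(P),\\
B_P&:=l_u-x_v-\sigma(P),\\
C_P&:=x_u-h_v-\sigma(P).
\end{aligned}
$$

The variable $A_P$ is the sum of $c_e(x)-\lambda$ along $P$. The other two account for the projections. They are at most $A_P$ and may equal $-\infty$.

Let $\varphi(k):=\sin\frac{\pi k}{2N}$, and define the *maximum error*

$$
V(x):=\max_P\ \max\Big\{0,\ \frac{A_P}{2\varphi(|P|)},\ \frac{B_P}{\varphi(|P|)},\ \frac{C_P}{\varphi(|P|)}\Big\},
$$

where $P$ ranges over the simple directed paths with at least one arc.

Erasing the cycles of a walk does not decrease its three variables. For a walk with no arcs, all three are nonpositive. Since $\varphi$ increases on $[0,N]$, every walk with $0\le|P|\le N$ satisfies

$$
A_P\le2\varphi(|P|)V(x),\qquad B_P,\,C_P\le\varphi(|P|)V(x).\tag{6}
$$

From $k/N\le\varphi(k)\le1$ and $A_P\le|P|\,\mu(x)$, we also obtain

$$
\tfrac12\mu(x)\le V(x)\le N\mu(x),\qquad |V(x)-V(x')|\le N\|x-x'\|.\tag{7}
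$$

We will use the following *mirror symmetry*. Reverse all arcs, and replace $x$ with $-x$ and $I_i$ with $-I_i$. This maps trajectories to trajectories, preserves the variables $A$, and exchanges the variables $B$ and $C$.

**Lemma 2.** *No update increases $V$. Moreover,*

$$
V(x(T_{m+1}))\le\beta\,V(x(T_m)),\qquad \beta:=\cos\frac{\pi}{2N}\le1-\frac1{2N^2}.
$$

*Proof.* Note that $\beta\ge1/2$ and

$$
\varphi(k-1)+\varphi(k+1)=2\beta\varphi(k).\tag{8}
$$

Let $P$ be a simple path from $u$ to $v$ with $k$ arcs, where $1\le k\le N-1$. Suppose that $u$ is updated at state $x$. Write $V=V(x)$, and use primes for the values after the update. We claim that

$$
A_P'\le2\beta\varphi(k)V,\qquad C_P'\le\beta\varphi(k)V.\tag{9}
$$

Let $e=(j,u)$ attain the maximum in (5), and let $f=(u,j')$ be the first arc of $P$. Let $P^+$ be $P$ preceded by $e$, and let $P^-$ be $P$ without $f$. Bounding the minimum in (5) by its term for $f$ gives

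$$
g_u(x)-\sigma(P)\le\frac12\big(x_j-\sigma(P^+)\big)+\frac12\big(x_{j'}-\sigma(P^-)\big).
$$

If $x_u'\le g_u(x)$, it follows that

$$
A_P'\le\tfrac12(A_{P^+}+A_{P^-}),\qquad C_P'\le\tfrac12(C_{P^+}+C_{P^-}).
$$

The walks $P^\pm$ have $k\pm1$ arcs, so (6) and (8) give (9).

If instead $x_u'>g_u(x)$, then $x_u'=l_u$. In this case $A_P'=B_P\le\varphi(k)V\le2\beta\varphi(k)V$, and $C_P'=l_u-h_v-\sigma(P)\le0$. Thus (9) holds again.

By mirror symmetry, an update of $v$ gives the same bounds for $A_P'$ and $B_P'$. Consequently, when a node is updated, each ratio in the definition of $V$ that depends on that node is overwritten with a value of at most $\beta V$. The other ratios do not change. Hence $V$ does not increase.

During an epoch, every ratio that depends on a free node is overwritten at least once. Its last value is at most $\beta V(x(T_m))$. A ratio that depends only on pinned nodes is nonpositive, because those nodes have value $0$. This proves the contraction. Finally, $1-\beta=2\sin^2\frac{\pi}{4N}\ge\frac1{2N^2}$. ∎

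A small value of $V$ does not mean that the state is near a fixed point. It does mean that one node can no longer move far.

**Lemma 3.** *There is a free node $q$, depending only on the system, such that every trajectory satisfies*

$$
|x_q(t)-x_q(t_0)|\le2V(x(t_0))\qquad\text{for all }t\ge t_0 .
$$

*Proof.* Every arc has a free end, so we may choose a free node $q$ on the path or cycle of Lemma 1(b). The arcs of that path or cycle have zero slack.

Suppose that it is a path from $u$ to $v$, so that $l_u=h_v=0$. Apply (6) to the variable $B$ of the part from $u$ to $q$, and to the variable $C$ of the part from $q$ to $v$. This gives $|x_q|\le V(x)$ at every state. The claim follows because $V$ does not increase.

Suppose now that it is a cycle. Let $d_i$ be the least total slack of a walk from $i$ to $q$, with $d_i=\infty$ if there is no such walk. Define

$$
H_i:=x_q(t_0)+2V(x(t_0))+d_i .
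$$

By (6), $x(t_0)\le H$. We show that every update preserves the inequality $x\le H$.

Let $i$ be a free node with $d_i<\infty$. Every arc $e=(j,i)$ satisfies $H_j-\sigma_e\le H_i$. Also, some arc $e=(i,j)$ satisfies $H_j+\sigma_e=H_i$. For $i\ne q$, take the first arc of a path of least slack to $q$; for $i=q$, take the next arc of the cycle. By (5), $x\le H$ then implies $g_i(x)\le H_i$. Since $l_i\le x_i(t_0)\le H_i$, it also implies $G_i(x)\le H_i$.

Therefore $x_q(t)\le H_q=x_q(t_0)+2V(x(t_0))$ for all $t\ge t_0$. Mirror symmetry gives the lower bound. ∎

These lemmas combine into the main estimate.

**Theorem 1 (Balancing systems converge at a polynomial rate).** *Every trajectory of a balancing system on $N$ nodes converges to a fixed point $x^\infty$ of $G$. For all $m\ge0$ and $t\ge T_m$,*

$$
\|x(t)-x^\infty\|\le\rho(x(0))\,(3N)^{3N}\,e^{-m/(4N^2)} .
$$

*Proof.* Let $\gamma:=1-\frac1{4N^2}$, so that $\gamma-\beta\ge\frac1{4N^2}$. Say that a set $K$ of nodes is *settled with constant $D$* if there are values $\xi_i\in I_i$ such that

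$$
|x_i(t)-\xi_i|\le D\gamma^m\qquad\text{for all } i\in K,\ m\ge0,\ t\ge T_m.\tag{10}
$$

The set of pinned nodes is settled with constant $\rho(x(0))$.

Suppose that $K$ contains the pinned nodes, omits some node, and is settled with a constant $D\ge\rho(x(0))$. We show that one node can be added to $K$ if the constant is multiplied by $18N^3$.

Form a new system by pinning each $i\in K$ at $\xi_i$. Let $V$ be its maximum error, and let $q\notin K$ be the node given by Lemma 3. Let $\hat x(t)$ be $x(t)$ with its coordinates in $K$ replaced by $\xi$. This is a state of the new system. Put $v_m:=V(\hat x(T_m))$.

Passing from $x(0)$ to $\hat x(0)$ changes each tension at a node outside $K$ by at most $D$. In the new system, the imbalance of $\hat x(0)$ is therefore at most $\rho(x(0))+2D\le3D$. Lemma 1(a) and (7) give

$$
v_0\le3N^2D .
$$

Fix $m$. Let $y(t)$, for $t\ge T_m$, be the trajectory of the new system that starts at $\hat x(T_m)$ and follows the same order of updates as $x$. Then

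$$
\|x(t)-y(t)\|\le D\gamma^m\qquad\text{for all }t\ge T_m.\tag{11}
$$

For the coordinates in $K$, this is (10). For the others, it follows by induction on $t$, because each $G_i$ is $1$-Lipschitz. The same bound holds for $\|\hat x(t)-y(t)\|$.

Apply Lemma 2 to $y$, and use the Lipschitz bound in (7). We obtain

$$
v_{m+1}\le\beta v_m+ND\gamma^m .
$$

Since $4N^3(\gamma-\beta)\ge N$, induction on $m$ gives $v_m\le4N^3D\gamma^m$.

Now apply Lemma 3 to $y$. Together with (11), it yields, for all $t\ge T_m$,

$$
|x_q(t)-x_q(T_m)|\le D\gamma^m+2v_m\le9N^3D\gamma^m .
$$

Thus $x_q(t)$ is a Cauchy sequence. Its limit $\xi_q\in I_q$ satisfies $|x_q(t)-\xi_q|\le18N^3D\gamma^m$ for $t\ge T_m$. Hence $K\cup\{q\}$ is settled with constant $18N^3D\le(3N)^3D$.

After at most $N$ such steps, all nodes are settled. The stated bound follows from $\gamma^m\le e^{-m/(4N^2)}$. The limit is a fixed point because $G$ is continuous and each free node is updated infinitely often. ∎

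We return to bargaining. Following [12], let $T_0:=0$, and let $T_{m+1}$ be the earliest round at which every pair has been chosen since round $T_m$.

**Theorem 2 (Edge balancing converges in polynomial time).** *Consider any network, any matching with $n$ edges, any initial allocation, and any order in which every pair is chosen infinitely often. Let $N=2n+1$.*

*(a) The allocations $x(t)$ converge to a fixed point $x^\infty$ of (3). For $0<\varepsilon\le W$, we have $\|x(t)-x^\infty\|\le\varepsilon$ for all $t\ge T_m$, provided that*

$$
m\ge4N^2\ln(3W/\varepsilon)+12N^3\ln(3N).
$$

*(b) If $M$ supports a stable allocation, then $x^\infty$ is balanced. In this case, for every edge $uv$, every $m$ and all $t\ge T_m$,*

$$
x_u(t)+x_v(t)\ge w_{uv}-6NW e^{-m/(2N^2)} .
$$

*(c) For each $n\ge2$, there are a network with unit weights, an initial allocation and a cyclic order for which*

$$
\|x(T_m)-x^\infty\|\ge\frac14\cos^{2m}\frac{\pi}{n+1}\qquad\text{for all }m.
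$$

*Thus $\Omega(n^2\log(1/\varepsilon))$ epochs can be necessary when $\varepsilon\le1/8$.*

*Proof.* Part (a) is Theorem 1 for the system of Section II, in which $\rho\le3W$.

For (b), a stable allocation is a state at which no tension is positive, so $\lambda\le0$. Its existence also excludes edges between two unmatched agents. Since $\mu(x(0))\le3W$, Lemma 2 and (7) show that every tension is at most $6NW\beta^m$ for $t\ge T_m$. This gives the stated inequality, and so $x^\infty$ is stable.

At a stable allocation, $\alpha_u\le x_u$ for every matched agent, and hence $\alpha_u+\alpha_{\bar u}\le w_u$. The argument of the projection in (3) then lies in $[0,w_u]$. A stable fixed point therefore satisfies (2).

For (c), take the path $u_1,v_1,u_2,v_2,\ldots,u_n,v_n$, with $u_i$ matched to $v_i$. Put $y_i:=x_{v_i}$, $y_0:=1$ and $y_{n+1}:=0$. Rule (3) becomes $y_i\leftarrow(y_{i-1}+y_{i+1})/2$, whose only fixed point is $y_i^\infty=1-i/(n+1)$.

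Let $\psi_i:=\sin\frac{\pi i}{n+1}$ and $\theta:=\cos\frac{\pi}{n+1}$, so that $\psi_{i-1}+\psi_{i+1}=2\theta\psi_i$. Start from $y^\infty+\psi/\pi$, whose entries lie in $[0,1]$. In each epoch, update the odd pairs and then the even pairs. If $y-y^\infty\ge s\psi$ with $s\ge0$ before half an epoch, then $y-y^\infty\ge s\theta\psi$ after it. Hence $y(T_m)-y^\infty\ge\theta^{2m}\psi/\pi$. The claim follows from $\max_i\psi_i\ge\sqrt3/2>\pi/4$. ∎

In a cyclic order, $T_m=mn$. If the pairs are chosen independently and uniformly, then $\mathbf E\,T_m\le mn(1+\ln n)$ by the coupon collector bound. This gives the numbers of renegotiations announced in Section I.

With stored copies, convergence can fail when the balanced allocation is not unique. Take a four-cycle with unit weights and a perfect matching. Rule (3) makes each pair adopt the split of the other. If all copies are refreshed and then both pairs renegotiate, the two splits are exchanged, and this can continue forever.

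Nevertheless, outdated copies cannot keep the payoffs away from the range of the fixed points. In the next result, $T_{m+1}$ is the earliest round at which every edge of the network has been chosen since round $T_m$.

**Theorem 3 (Stored copies).** *For the bargaining system of Section II, the map $G$ has a least fixed point $p^-$ and a greatest fixed point $p^+$. With stored copies, every matched agent $u$ satisfies, for $t\ge T_{4m}$,*

$$
p_u^--\delta_m\le x_u(t)\le p_u^++\delta_m,\qquad \delta_m:=3W(6N)^{6N}e^{-m/(16N^2)} .
$$

*If the network is bipartite and $M$ supports exactly one balanced allocation, then the payoffs are within $\varepsilon$ of it after $O(n^2\log(W/\varepsilon)+n^3\log n)$ epochs.*

*Proof.* Let $l$ and $h$ be the vectors of lower and upper ends of the intervals. Since $G$ is monotone and continuous, $G^k(l)$ increases to the least fixed point $p^-$, and $G^k(h)$ decreases to the greatest fixed point $p^+$.

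To bound the speed of these sequences, build a system with two nodes $(i,0)$ and $(i,1)$ for each node $i$, both with interval $I_i$. Replace each arc $(i,j)$ with the arcs $((i,0),(j,1))$ and $((i,1),(j,0))$, of the same weight. Start both layers at $h$. In each epoch, update layer $1$ and then layer $0$.

After $m$ epochs, layer $0$ holds $G^{2m}(h)$. Theorem 1, applied with $2N$ nodes, gives $\|G^{2m}(h)-p^+\|\le\delta_m$. In the same way, $\|G^{2m}(l)-p^-\|\le\delta_m$.

Consider the nested boxes $Q_k:=[G^k(l),G^k(h)]$. Regard a copy of $x_v$ also as a copy of $x_{\bar v}=w_v-x_v$. Suppose that all payoffs and copies lie in the corresponding intervals of $Q_k$, as they do initially for $k=0$. The second expression in (4) is monotone in each occurrence of a variable, so every later renegotiation produces payoffs in $Q_{k+1}$.

After one epoch, all payoffs lie in $Q_{k+1}$ and stay there. After a second epoch, the same holds for all copies used in (1). Thus $x(t)\in Q_{2m}$ for $t\ge T_{4m}$, which proves the first claim.

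In a bipartite network, each arc either touches $o$ or joins two agents on the same side. The restriction of a fixed point of $G$ to one side therefore extends, through $x_{\bar u}=w_u-x_u$, to an allocation fixed by (3). That allocation is balanced, by Theorem 2(b). If there is only one balanced allocation, both $p^-$ and $p^+$ agree with it on each side. ∎

## IV. Matrix balancing example

**Setup.** Before the eigenvalues of a matrix are computed, it is customary to apply a diagonal similarity that gives each row the same norm as the corresponding column. The standard method is the iteration of Osborne [17] and of Parlett and Reinsch [18]. We consider it in the maximum norm and in exact arithmetic.

Let $Z$ be an irreducible complex $n\times n$ matrix, with $n\ge2$. Let $r_i$ and $s_i$ be the largest moduli of the off-diagonal entries in row $i$ and column $i$. One operation picks an index $i$, multiplies row $i$ by $\sqrt{s_i/r_i}$, and divides column $i$ by the same number. The imbalance of the matrix is $\max_i|\ln(s_i/r_i)|$. Let $\rho$ be its initial value.

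**Logarithmic coordinates.** Every iterate has entries $Z_{ij}e^{x_i-x_j}$ for some $x\in\mathbf R^n$. Introduce an arc $(i,j)$ of weight $\ln|Z_{ij}|$ for each nonzero off-diagonal entry, and set $I_i=\mathbf R$. By irreducibility, every node has an incoming and an outgoing arc.

In this system, $\mathrm{out}_i=\ln r_i$ and $\mathrm{in}_i=\ln s_i$. One operation is exactly the update (4), and the two notions of imbalance agree.

**Results: comparing the original and two-phase iterations.** A fixed point has imbalance zero, so a state within $\varepsilon/4$ of it has imbalance at most $\varepsilon$. Let $0<\varepsilon\le\rho$. By Theorem 1, the iteration in cyclic order reaches imbalance at most $\varepsilon$, and keeps it, after

$$
n\Big\lceil4n^2\ln\frac{4\rho}{\varepsilon}+12n^3\ln(3n)\Big\rceil
=O\Big(n^3\log\frac{\rho}{\varepsilon}+n^4\log n\Big)
$$

operations. The same number of epochs suffices in any other order.

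Schulman and Sinclair [10] prove the bound $O(n^3\log(n\rho/\varepsilon))$ for a variant with two phases. Each phase performs only the operations that move the scaling in one direction. They also cover the original iteration when the balanced form of the matrix is unique, which can fail in the maximum norm.

Our bound needs neither the two phases nor uniqueness. To our knowledge, it is the first polynomial bound for the original maximum-norm iteration on all irreducible matrices. It has the same order as the bound in [10] when $\log(\rho/\varepsilon)\ge n\log n$, and is larger by a factor of at most $O(n)$ otherwise.

## References

[1] S. C. Rochford, "Symmetrically pairwise-bargained allocations in an assignment market," *Journal of Economic Theory*, vol. 34, 1984.

[2] K. S. Cook and T. Yamagishi, "Power in exchange networks: A power-dependence formulation," *Social Networks*, vol. 14, 1992.

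[3] J. Kleinberg and É. Tardos, "Balanced outcomes in social exchange networks," in *Proc. STOC*, 2008.

[4] Y. Azar, B. Birnbaum, L. E. Celis, N. R. Devanur, and Y. Peres, "Convergence of local dynamics to balanced outcomes in exchange networks," in *Proc. FOCS*, 2009.

[5] L. E. Celis, N. R. Devanur, and Y. Peres, "Local dynamics in bargaining networks via random-turn games," in *Proc. WINE*, 2010.

[6] M. Draief and M. Vojnović, "Bargaining dynamics in exchange networks," in *Proc. Allerton Conference*, 2010.

[7] Y. Kanoria, M. Bayati, C. Borgs, J. Chayes, and A. Montanari, "Fast convergence of natural bargaining dynamics in exchange networks," in *Proc. SODA*, 2011.

[8] Y. Kanoria, "An FPTAS for bargaining networks with unequal bargaining powers," in *Proc. WINE*, 2010.

[9] Y. Kanoria, M. Bayati, C. Borgs, J. Chayes, and A. Montanari, "A natural dynamics for bargaining on exchange networks," arXiv preprint, 2009.

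[10] L. J. Schulman and A. Sinclair, "Analysis of a classical matrix preconditioning algorithm," *Journal of the ACM*, vol. 64, 2017. Earlier version in *Proc. STOC*, 2015.

[11] G. Amir, F. Nazarov, and Y. Peres, "Convergence rate of $\ell^p$-energy minimization on graphs: Sharp polynomial bounds and a phase transition at $p=3$," arXiv preprint, 2025.

[12] I. Almeida and J. Xavier, "DJAM: Distributed Jacobi asynchronous method for learning personal models," *IEEE Signal Processing Letters*, vol. 25, 2018.

[13] Y. Peres, O. Schramm, S. Sheffield, and D. B. Wilson, "Tug-of-war and the infinity Laplacian," *Journal of the American Mathematical Society*, vol. 22, 2009.

[14] H. Schneider and M. H. Schneider, "Max-balancing weighted directed graphs and matrix scaling," *Mathematics of Operations Research*, vol. 16, 1991.

[15] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

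[16] V. Voráček and T. Werner, "Convergence of some convex message passing algorithms to a fixed point," in *Proc. ICML*, 2024.

[17] E. E. Osborne, "On pre-conditioning of matrices," *Journal of the ACM*, vol. 7, 1960.

[18] B. N. Parlett and C. Reinsch, "Balancing a matrix for calculation of eigenvalues and eigenvectors," *Numerische Mathematik*, vol. 13, 1969.
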